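# The Lifetime of an Overloaded Uplink Cell: An Arrhenius Law for Random Access with Unequal Received Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a single uplink cell keeps working when its load exceeds the stability threshold. Users arrive as a Poisson process with exponentially distributed files, keep a fixed received power, and are served at a rate set by their signal to interference plus noise ratio (SINR). Consider a disk-shaped cell with path loss $|x|^{-\eta}$, $\eta>2$, and no power control. We prove that a small relative overload $\varepsilon$ is sustained for a mean time $\exp((C+o(1))\varepsilon^{1-\eta/2})$, with $C$ explicit. The lifetime is asymptotically exponentially distributed, and there is a sharp critical burst size. At the threshold itself this cell is still stable, with finite mean delay. These results come from one formula, which also covers bounded path loss when the received powers are sufficiently unequal. We then treat any fixed load $\rho>1$, measured in units of the threshold. If $\rho$ is not an integer and received powers may be randomized over a range $[1,P]$, the best possible mean lifetime is $\exp(P^{1/\lfloor\rho\rfloor+o(1)})$ as $P\to\infty$. No mean-field approximation is used.

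## I. Introduction

A stability threshold says whether a random access cell can carry its traffic forever. An operator also needs to know whether it can carry that traffic for a day or a year, and which bursts it can absorb. For an uplink with SINR-adapted rates and unequal received powers, this paper shows that the answers differ greatly from what the threshold suggests, and computes them.

### A. History and Motivation

Kleinrock and Lam [2] proposed to judge an unstable Aloha channel by the time it takes to fail. Aldous [3] proved that exponential back-off with an infinite population fails eventually at every arrival rate. For an uplink that treats interference as noise, Telatar and Gallager [4] modeled equal-power users as a processor-sharing queue.

AlAmmouri, Andrews, and Baccelli [1] introduced the spatial model studied here. For bounded path loss, they proved that the critical arrival rate $\lambda_c$ does not depend on the path loss, the power control, or the noise. Simulations and a mean-field approximation led them to observe *metastability*: above $\lambda_c$, the cell can look stable for a long time and then collapse. They analyzed passage times only for equal received powers, and found numerically that these grow linearly with the transmit power. They concluded that the effect is weaker than in statistical physics.

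In statistical physics, a metastable lifetime is exponentially large in a barrier height, which is called an Arrhenius law. It is also asymptotically memoryless, and it ends when a critical nucleus forms [5]. For example, the planar low-temperature Ising model in a small field relaxes in a time exponential in the inverse field [6]. We show that the uplink has all three properties when the received powers are widely spread.

### B. Related Work

Stability conditions for wireless birth-death dynamics are known for ad hoc networks [7], grids [8], multiclass networks [9], and carrier sensing [10]. Those works do not give lifetimes above the threshold. Sharp transition times are known for carrier-sensing networks with hard exclusion [11], [12], where the transition is between activity patterns. Metastability of back-off is studied in [13]. Random power levels are a classical way to improve capture in Aloha [14], [15]. In our model a user keeps its power throughout its stay, so weak users accumulate, and what randomization improves is the lifetime.

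For one-dimensional processes with vanishing drift, the Lyapunov method goes back to Lamperti [16], and power-law and Weibull tails are known [17], [18]. We use the scale functions of that theory and the perturbed test function method [19]. The backlog composition that we exploit, with density inversely proportional to received power, appears in the approximation of [1] and in discriminatory processor sharing [20]. The new step is a reduction of the measure-valued dynamics to one dimension that is accurate enough to give the constant in the exponent.

### C. Summary of Contributions

All results concern one cell, exponential file sizes, and received powers that are bounded below and fixed during each user's stay.

- **Stationary regime (Theorem 1).** Under a spread and tail condition on the powers (Assumption 1), the cell is stable at $\lambda_c$. We find the logarithmic asymptotics of the backlog tail at and just below $\lambda_c$.
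- **Small overload (Theorem 2).** Under the same condition, we prove an Arrhenius law with an explicit barrier and an exponential limit law, and we identify the metastable state. When the critical backlog is much larger than $1/\varepsilon$, it is a sharp threshold for bursts. Corollary 1 evaluates these results for standard path loss models.
- **Fixed overload (Theorem 3).** Spreading the powers over $[1,P]$ makes the lifetime exponential in a power of $P$. For non-integer loads we find the best exponent and a scheme that attains it.

Sections II and III present the model and the method. Sections IV–VI state the results, and Section VII discusses them. The proofs are in the appendices.

## II. System Model

We use the model of [1]. Users arrive in a cell $\mathcal D$ at rate $\lambda$ per unit area, with exponential files of mean $1/\mu$. The power received from location $x$ is proportional to $L(x)^{1-l}$, where $L$ is the path loss and $l\in[0,1]$ is the channel inversion factor. A user transmits at rate $B\log_2(1+\mathrm{SINR})$, or at its low-SINR linearization, and leaves when its file is sent. The threshold found in [1] is $\lambda_c=B\mu/(|\mathcal D|\ln 2)$.

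We measure time in units of $\ln 2/(B\mu)$, and power in units of the smallest received power. Users then arrive at rate
$$\rho=\lambda/\lambda_c=1+\varepsilon ,$$
with independent *gains* distributed as a random variable $g\ge1$. We allow any law for $g$, including unbounded ones. The noise power is $s>0$.

The state $\Phi_t$ is a finite multiset $\phi=\{g_1,\dots,g_N\}$. Put
$$J=s+\sum_i g_i,\qquad q_i=\frac{g_i}{J},\qquad z_i=\frac{g_i}{J-g_i}.$$
Thus $q_i$ is user $i$'s share of the total power and $z_i$ is its SINR. User $i$ leaves at rate $r(z_i)$, where $r(z)=\ln(1+z)$ (Shannon rate) or $r(z)=z$ (linear rate). All results hold for both. Note that $q_i\le r(z_i)\le z_i$.

**Definition 1 (Lifetime).** For a cell started empty, the lifetime is $T=\sup\{t:\Phi_t=\emptyset\}$.

| Notation | Definition |
|---|---|
| $N$ | Number of active users (the backlog) |
| $\tau$ | Hitting time of the empty state |
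| $\mathbb P_1$ | Law of the process started from one user with gain $g$ |
| $p$ | Probability $\mathbb P_1(\tau=\infty)$ that a busy period never ends |
| $\psi(\phi)$ | Probability $\mathbb P_\phi(\tau<\infty)$ of emptying from $\phi$ |
| $m$ | $\mathbb E[1/g]$ |

## III. Methodology of Analysis

Define
$$h(z)=1-\frac{z}{(1+z)r(z)}=\int\big(1-(1+z)^{-t}\big)\,\varpi(dt). \tag{1}$$
Here $\varpi$ is the uniform law on $[0,1]$ for the Shannon rate, and the point mass at $1$ for the linear rate. Let $b=h'(0)$, which equals $1/2$ and $1$ respectively. Since $r(z_i)=q_i+r(z_i)h(z_i)$, the total departure rate is
$$D=1-\frac sJ+X,\qquad X=\sum_i r(z_i)h(z_i). \tag{2}$$
The excess $X$ is what allows the cell to run above its threshold.

The following heuristic explains our definitions and is not used in the proofs. Near capacity, a large backlog $N$ has total power about $N/m$. A newcomer then has SINR about $mg/N$, and a fraction $h(mg/N)$ of its service counts toward the excess. So $N$ should have averaged drift $-\theta(N)$, where
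$$\beta(v)=\mathbb E\,h\!\left(\frac{mg}{v}\right),\qquad \theta(v)=\beta(v)-\frac{ms}{v}-\varepsilon,\qquad U(v)=\int_1^v\theta(u)\,du. \tag{3}$$
For $\varepsilon>0$, the *barrier* is $\Delta=\max_{v\ge1}U(v)$. The *critical backlog* $n^*$ is the maximizer. Under the next assumption it is unique for small $\varepsilon$.

**Assumption 1.** There are constants $a\in(0,1)$ and $H\ge1$ such that $1/H\le s\le H$ and

- (A1) $\beta(tv)\le Ht^{-a}\beta(v)$ for all $t\ge1$ and $v\ge m$;
- (A2) $H\beta(H)-ms\ge1+a$.

Condition (A1) is a regularity condition. It holds when $\mathbb Eg<\infty$ and for power-law path loss on a disk (Appendix D). For a fixed network, (A2) can be met exactly when
$$\kappa:=m\,(b\,\mathbb Eg-s)>1,$$
because $v\beta(v)-ms$ increases to $\kappa$. The value $\kappa=\infty$ is allowed. Equal powers give $\kappa=b-s<1$, so the case analyzed in [1] lies outside this regime.

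The actual drift of $N$ is not close to $-\theta(N)$. A single strong user changes it by order one, and it depends on the composition of the backlog. Appendix A therefore constructs two corrected backlogs, $V_+$ and $V_-$. Their drifts bound $-\theta(N)$ from the two sides, up to a small error, in *every* large configuration.

We will use one elementary fact repeatedly.

**Fact 1.** For each $n$, the number of jumps made from $\{1\le N\le n\}$ before $\tau$, and the time spent there, have exponential tails. The constants depend only on $n$ and on upper bounds for $\rho$ and $s$. In particular, $N_t\to\infty$ on $\{\tau=\infty\}$.

*Proof.* When $N\ge1$, (2) gives $D\ge1/(1+s)$. So from any such state, the next $N$ jumps are all departures with probability bounded below. The rates of the holding times are also bounded below. ∎

## IV. Stationary Regime Near Capacity

In Theorems 1 and 2, unless the network is said to be fixed, the limits are uniform over networks that satisfy Assumption 1 with the same $(a,H)$.

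**Theorem 1.** Under Assumption 1, the cell is ergodic for every $\varepsilon\in(-1,0]$, including $\varepsilon=0$. Its stationary law satisfies
$$\pi_\varepsilon(N\ge n)=n\exp\big(-(1+o(1))\,U(n)\big)$$
as $n\to\infty$ and $\varepsilon\to0$ with $\varepsilon\le0$, at any relative speed.

*Proof.* See Appendix B. ∎

For a fixed network with $\kappa>2$, this tail is summable uniformly in small $|\varepsilon|$. The mean backlog, and by Little's law the mean delay, therefore stay bounded as $\lambda\uparrow\lambda_c$. The loss of stability is then a first-order transition, with no divergence of delay to announce it.

## V. Metastability Near Capacity

### A. Main Result

**Theorem 2.** Under Assumption 1, the following hold as $\varepsilon\downarrow0$.

**(a) Arrhenius law.**
$$\mathbb ET=\varepsilon^{-1}\exp\big((1+o(1))\,\Delta\big).$$

**(b) Loss of memory.** $T/\mathbb ET$ converges in law to an exponential variable of mean one.

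**(c) Metastable state.** For a fixed network and any measurable set $\mathcal A$ of configurations,
$$\frac1T\int_0^T\mathbf 1\{\Phi_t\in\mathcal A\}\,dt\to\pi_0(\mathcal A)\quad\text{in probability}.$$

**(d) Critical burst.** Suppose $\varepsilon n^*\to\infty$, and fix $y\in(0,1)$. From any configuration with at most $(1-y)n^*$ users, the cell empties with probability tending to one. From at least $(1+y)n^*$ users with independent gains distributed as $g$, the probability that it ever empties tends to zero.

*Proof.* See Appendix C. ∎

### B. Standard Path Loss Models

**Corollary 1.** Let $s$ be fixed.

**(a)** Let $\mathcal D$ be a disk centered at the base station, let $L(x)=|x|^{-\eta}$, and suppose $\eta(1-l)>2$. Put
$$\alpha=\frac{2}{\eta(1-l)},\qquad K_\alpha=\int_0^\infty h'(z)z^{-\alpha}\,dz .$$
Then all parts of Theorem 2 apply, and
$$\ln\mathbb ET\sim\frac{\alpha^2}{1-\alpha^2}\,K_\alpha^{1/\alpha}\,\varepsilon^{1-1/\alpha},\qquad n^*\sim\frac{\alpha}{1+\alpha}\Big(\frac{K_\alpha}{\varepsilon}\Big)^{1/\alpha}. \tag{4}$$
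At the threshold, $\ln\pi_0(N\ge n)\sim-K_\alpha m^\alpha n^{1-\alpha}/(1-\alpha)$, where $m=\alpha/(1+\alpha)$.

**(b)** For the same $\eta$ and $l$, (4) also holds for the bounded path loss $(1+|x|)^{-\eta}$ on a disk of radius $R$, provided $R\sqrt\varepsilon\to\infty$.

**(c)** For a fixed network with $\mathbb Eg<\infty$ and $\kappa>1$, we have $\mathbb ET=\varepsilon^{-1-\kappa+o(1)}$.

*Proof.* See Appendix D. ∎

For the linear rate, $K_\alpha=\pi\alpha/\sin(\pi\alpha)$. With $\eta=4$ and $l=0$, (4) becomes
$$\mathbb ET=\exp\Big(\frac{\pi^2+o(1)}{12\,\varepsilon}\Big),\qquad n^*\sim\frac{\pi^2}{12\,\varepsilon^2}.$$
This has the form of the planar Ising law [6], with the overload in the role of the field. The exponent in (c) can also be very large. For the path loss $(1+|x|)^{-4}$ and radius $100$ used in [1], with $l=0$, $s=1$ and the linear rate, $\kappa$ exceeds $1000$.

## VI. Metastability at Any Load

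We now fix $\rho>1$ and $s$, and let the gains take values in $[1,P]$ with $P\to\infty$. For example, each user may invert its channel and then multiply its power by a random factor. The law of $g$ may depend on $P$, and Assumption 1 is not needed.

**Theorem 3.** Fix $\gamma\in(0,1]$ and $d\in(0,1)$. The following hold uniformly over laws of $g$ on $[1,P]$.

**(a)** If $\rho\,\mathbb P(x\le g<xP^\gamma)\le1-d$ for every $x>0$, then $\mathbb ET\ge\exp(P^{\gamma-o(1)})$.

**(b)** If $\rho\,\mathbb P(x\le g\le xP^\gamma)\ge1+d$ for some $x>0$, then $\mathbb ET\le\exp(P^{\gamma+o(1)})$.

Both bounds also hold for $T$ itself, with probability tending to one.

*Proof.* See Appendix E. ∎

So the lifetime is governed by the narrowest window of powers that is overloaded on its own. If $\ln g$ is uniform on $[0,\ln P]$, then $\mathbb ET=\exp(P^{1/\rho+o(1)})$. Discrete levels do better.

**Corollary 2.** Let $\rho>1$ be a non-integer and let $k=\lfloor\rho\rfloor$. The supremum of $\mathbb ET$ over all gain laws on $[1,P]$ is $\exp(P^{1/k+o(1)})$. The uniform law on $\{1,P^{1/k},P^{2/k},\dots,P\}$ attains this exponent.

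*Proof.* Under that law, each window $[x,xP^{1/k})$ has load at most $\rho/(k+1)<1$. Under any law, one of the $k$ windows $[P^{j/k},P^{(j+1)/k}]$ has load at least $\rho/k>1$. Apply Theorem 3. ∎

## VII. Discussion and Future Work

### A. Discussion

Power control does not affect the threshold [1], but it has a large effect on the lifetime. In (4), the power of $1/\varepsilon$ is $\eta(1-l)/2-1$, so channel inversion lowers the barrier. It also matters how extra power is used. Raising all received powers together gave linear growth in [1]. For $1<\rho<2$, raising the power of a random half of the users by a factor $P$ gives a lifetime $\exp(P^{1+o(1)})$.

### B. Future Work

Our asymptotics are logarithmic, and doubly logarithmic in Theorem 3. We do not obtain prefactors. We also do not treat small overloads with $\kappa\le1$, general file sizes, fading during a user's stay, or several cells.

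## Appendix A: The Corrected Backlogs

### A. Conventions

For a function $F$ of the state, $\nabla F$ is its increment in a jump. The bracket $\langle\cdot\rangle$ sums over the possible jumps, weighted by their rates, so the generator is $\mathcal LF=\langle\nabla F\rangle$. By (2),
$$\mathcal LN=\varepsilon+s/J-X,\qquad \langle1\rangle=2+\varepsilon-s/J+X. \tag{5}$$
The number of jumps by time $t$ is at most $N_0$ plus twice the number of arrivals. All our test functions are bounded on each set $\{N\le n\}$. Dynkin's formula therefore holds after stopping at level $n$, and we remove this stopping by Fatou's lemma or bounded convergence.

In Appendices A–C, the positive constants $c_0,C_0$ depend only on $(a,H)$. We fix $\delta\in(0,1/200)$, small in terms of $(a,H)$. The constants $c,C$, and the meaning of "$N$ large" and "$|\varepsilon|$ small", may depend on $\delta$ as well. We write $\beta$ for $\beta(N)$, and set $\omega(v)=\beta(v)+|\varepsilon|$.

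By (1), $h$ is increasing and concave, and $bz/(1+z)\le h(z)\le\min(1,bz)$. The function $\hat h(u)=h(e^u-1)$ is increasing, concave and $b$-Lipschitz, and
$$e^{-u}\hat h(v)\le\hat h(u+v)-\hat h(u)\le\hat h(v)\qquad(u,v\ge0). \tag{6}$$
Concavity of $h$ shows that $v\beta(v)$ is increasing and concave, while $\beta$ is decreasing. In particular, $|\beta'(v)|\le\beta(v)/v$. Since $h(1)\ge1/4$, (A1) gives, for $v\ge1$,
$$\beta(v)\le Hv^{-a},\qquad \mathbb P(g\ge v)\le4Hv^{-a},\qquad m\ge c_0. \tag{7}$$
By (A2), for $v\ge H$,
$$v\beta(v)-ms\ge1+a,\qquad \beta(v)-\frac{ms}{v}\ge\frac{\beta(v)}{1+H}. \tag{8}$$

Using (7), fix $M\ge2$ with $\mathbb P(g\ge M)\le\delta/16$. A user is *strong* if $g_i\ge M$, and *weak* otherwise. Let $S$ be the number of strong users and $\bar q$ their total share. Let $Y$ be $s$ plus the total gain of the weak users.

For a tolerance $\xi\in(0,m\delta/2]$, call a state *balanced* if
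$$|N/J-m|\le\xi\quad\text{and}\quad \bar q\le\mathbb P(g\ge M)+\xi .$$
Let $\chi$ be the indicator of the unbalanced states. In a balanced state,
$$|N/(mJ)-1|\le\delta,\qquad Y\ge(1-\delta)J. \tag{9}$$

### B. A Penalty for Unbalanced States

**Lemma 1.** There is a function $Z$ with $0\le Z\le CN\beta$ such that, for $N$ large and $|\varepsilon|\le1$,
$$|\nabla Z|\le C\beta,\qquad \mathcal LZ\le\beta\,(\xi-\chi+C\mathcal E),\qquad\text{where }\mathcal E=|\varepsilon|+X+1/N .$$
Here $C$ may depend on $\xi$.

*Proof.* We build $Q$ with $0\le Q\le CN$, $|\nabla Q|\le C$ and $\mathcal LQ\le\xi-\chi+C\mathcal E$, and then multiply it by $\beta$.

*Step 1: large total power.* Choose $A\ge1$ with $\mathbb P(g\ge A)\le\xi/4$, and let $Q_0$ count the users of gain at least $A$. If $J\ge4AN$ and $N\ge s$, these users have total share at least $1/2$. Hence
$$\mathcal L(2Q_0)\le\xi/2+|\varepsilon|-\mathbf 1\{J\ge4AN\}. \tag{10}$$

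*Step 2: composition.* Put $K_1=144A/\xi^2$. Choose $\xi'\le\xi/(4K_1)$ of the form $M^{1/j}-1$ with $j$ an integer, and set $u_k=(1+\xi')^k$. Choose $\ell$ with $u_\ell\ge M$ and $\mathbb P(g\ge u_\ell)\le\xi'$. By (7), these choices are uniform in the network.

Class $k<\ell$ consists of the gains in $[u_k,u_{k+1})$, and class $\ell$ of those in $[u_\ell,\infty)$. Class $k$ has probability $\nu_k$, population $n_k$, and total share $\bar q_k$. Define
$$Q_1(\phi,n)=n_\ell+\sum_{k<\ell}\sum_{j=1}^{n_k}\min\Big(1,\frac{u_kj}{8A\nu_kn}\Big),$$
where the minimum is $1$ if $\nu_k=0$.

First hold $n$ frozen at the current value of $N$. Put $t=J/(8AN)$. For $k<\ell$, put $x_k=u_kn_k/J$ and $w_k=\min(1,tx_k/\nu_k)$, with the same convention, and put $w_\ell=1$. Class $k$ departs at rate at least $\bar q_k$, so the frozen drift is at most
$$\sum_{k\le\ell}w_k(\nu_k-\bar q_k)+C\mathcal E .$$
Since $\sum_k(\nu_k-\bar q_k)=s/J$, we may replace $w_k$ by $w_k-\min(t,1)$. Class $\ell$ then contributes at most $\xi'$. Replacing $\bar q_k$ by $x_k$ in the other classes costs at most $\xi'$. The bound becomes
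$$\sum_{k<\ell}\big(w_k-\min(t,1)\big)(\nu_k-x_k)+2\xi'+C\mathcal E .$$

Every summand is nonpositive. If $J<4AN$, then $1/(8A)\le t<1/2$, and the $k$th summand is at most $-t(x_k-\nu_k)^2/(x_k+\nu_k)$, with $0/0=0$. By Cauchy–Schwarz, the sum is then at most $-d^2/(16A)$, where $d=\sum_{k<\ell}|x_k-\nu_k|$.

We have $N/J=\sum_{k<\ell}x_k/u_k+n_\ell/J$ and $n_\ell/J\le\bar q_\ell\le d+\xi'$. Hence $|N/J-m|\le2d+2\xi'$. Since $M$ is a grid point, also $\bar q\le\mathbb P(g\ge M)+d$. An unbalanced state therefore has $d\ge\xi/3$. So the frozen drift of $K_1Q_1$ is at most
$$\xi/2-\chi\mathbf 1\{J<4AN\}+C\mathcal E. \tag{11}$$

*Step 3: unfreezing.* Each summand of $Q_1$ is a function of $n$ of the form $\min(1,x/n)$. Its first differences are $O(1/n)$, and its second difference is at most $2/(n^2-1)$. Thus $d_\pm=Q_1(\phi,N\pm1)-Q_1(\phi,N)$ satisfy $|d_\pm|\le C$ and $d_++d_-\le C/N$. A jump adds or removes one summand. Letting $n$ follow $N$ therefore adds at most
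$$(1+\varepsilon)d_++Dd_-+C\langle1\rangle/N\le C\mathcal E$$
to the drift. By (10) and (11), $Q=2Q_0+K_1Q_1(\phi,N)$ has the required properties.

*Step 4: weighting.* Let $Z=\beta(N)Q$, with $Z(\emptyset)=0$. Concavity of $v\beta(v)$ gives
$$N\big(\beta(N+1)+\beta(N-1)-2\beta(N)\big)\le\beta(N-1)-\beta(N+1)\le C\beta/N .$$
Hence $\mathcal L\beta(N)\le C\beta\mathcal E/N$. The lemma follows from
$$\mathcal LZ=\beta\,\mathcal LQ+Q\,\mathcal L\beta(N)+\langle\nabla\beta(N)\,\nabla Q\rangle. \qquad ∎$$

### C. Correctors for the Excess

List the strong gains in increasing order. Let $J_j$ be $Y$ plus the first $j$ of them, so that $J_0=Y$ and $J_S=J$. Define
$$F_+=b\ln\frac Ys+\hat h\Big(\ln\frac JY\Big),\qquad F_-=b\ln\frac Ys+\sum_{j=1}^S\hat h\Big(\ln\frac{J_j}{J_{j-1}}\Big).$$
Write $\mathcal LF_\pm=\mathcal I_\pm-\mathcal O_\pm$, where $\mathcal I_\pm$ is the contribution of arrivals and $-\mathcal O_\pm$ that of departures.

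**Lemma 2.** An arrival increases $F_\pm$ by an amount in $[0,C]$. For $N$ large and $|\varepsilon|$ small,
$$\mathcal I_+\ge(1-3\delta)\beta(1-\chi),\qquad \mathcal O_+\le(1+2\delta)X+C\beta\chi,$$
$$\mathcal I_-\le(1+4\delta)\beta+C\beta\chi+C\mathbf 1\{S>\delta N\},\qquad \mathcal O_-\ge X.$$
Here $C$ does not depend on $\xi$.

*Proof.* We claim that an arrival of gain $g$ produces increments in the following ranges.

| Arrival | Function | Lower bound | Upper bound |
|---|---|---|---|
| weak | $F_\pm$ | $h(g/J)$ | $bg/Y$ |
| strong | $F_+$ | $(Y/J)\,h(g/J)$ | $h(g/J)$ |
| strong | $F_-$ | $h(g/J)$ | $h(g/Y)$ |

A weak arrival raises the first term by $b\ln(1+g/Y)$. It lowers each argument of $\hat h$, by a total of $\ln(1+g/Y)-\ln(1+g/J)$. The Lipschitz bound gives the first row, because $b\ln(1+g/J)\ge h(g/J)$. The second row is (6).

In the third row, the new term is at most $h(g/Y)$ and no old term increases. For the lower bound, note that the increasing order maximizes the sum in $F_-$ over all orders. Indeed, take adjacent gains $x\le x'$ above a base $w$. The two logarithmic increments have the same sum in either order, and in increasing order both are at most $\ln(1+x'/w)$. Concavity of $\hat h$ therefore favors the increasing order. Placing the newcomer last now gives the lower bound.

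A departure is a reversed arrival, so $\mathcal O_-\ge X$. Also $\mathcal I_+\ge\rho\,(Y/J)\,\mathbb Eh(g/J)$, and (9) and concavity of $h$ give the bound on $\mathcal I_+$.

A strong departure lowers $F_+$ by at most $h(z_i)$. A weak one lowers it by at most $bg_i/(Y-g_i)$. In a large balanced state this is at most $(1+2\delta)bq_i\le(1+2\delta)h(z_i)$. In any state it is at most $(1+M/s)g_i/Y$, and it occurs at rate at most $2M/N$. So weak users contribute at most $C/N\le C\beta$. This proves the bound on $\mathcal O_+$.

Finally, $\mathcal I_-\le\rho\,(1+M/Y)\,\mathbb Eh(g/Y)$. In a large balanced state this is at most $(1+4\delta)\beta$, by (9). If $S\le\delta N$, then $Y\ge N/2$ and it is at most $C\beta$. It is always at most $C$. ∎

### D. A Penalty for Too Many Strong Users

**Lemma 3.** Let $\zeta=\delta/32$ and $G=e^{\zeta(S-\delta N)}$. For $|\varepsilon|$ small, $\mathcal LG\le-cG+Ce^{-cN}$ in every state.

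*Proof.* Strong departures lower $G$ and have total rate at least $\bar q$. For $N\ge2$, weak departures have total rate at most $1-\bar q+2M/N$. Using $e^x-1\le x+x^2$ for $|x|\le1$, we get
$$\mathcal LG/G\le\zeta\big(\mathbb P(g\ge M)-\bar q\big)+2\zeta^2+C(|\varepsilon|+1/N).$$
If $N$ is large and $S\ge\delta N/2$, then $\bar q\ge(S/N)(1-s/J)\ge3\delta/8$, and the right side is at most $-\zeta\delta/8$. In all other states, $G\le Ce^{-\zeta\delta N/2}$ and $\mathcal LG\le CG$. ∎

Put $\Lambda=\ln(1+G)$ and $\bar G=G/(1+G)$. Concavity of the logarithm and the bounded jumps of $\ln G$ give
$$\mathcal L\Lambda\le-c\bar G+Ce^{-cN},\qquad|\nabla\Lambda|\le C\bar G. \tag{12}$$
Note also that $\mathbf 1\{S>\delta N\}\le2\bar G$.

### E. The Comparison

For a constant $K$ chosen below, define
$$V_+=N-(1-3\delta)F_++KZ,\qquad V_-=N-(1+\delta)F_--KZ-K\Lambda,$$
$$W_+=X+\mathcal I_+,\qquad W_-=\mathcal O_-+\bar G .$$
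By (8) and (9), $|s/J-ms/N|\le\delta\beta+C\beta\chi$. So (5) and Lemma 2 give
$$\mathcal LV_+\le-\theta(N)+8\delta\beta-\delta W_++C_1\beta\chi+K\mathcal LZ,$$
$$\mathcal LV_-\ge-\theta(N)-8\delta\beta+\delta\mathcal O_--C_1\beta\chi-C_1\bar G-K\mathcal LZ-K\mathcal L\Lambda,$$
where $C_1$ depends on neither $K$ nor $\xi$.

Choose $K\ge C_1$ with $cK\ge C_1+1$, for the constant $c$ in (12). Then choose $\xi\le\delta/K$, depending only on $(a,H,\delta)$. By Lemma 1 and (12), for $N$ large and $|\varepsilon|$ small,
$$\pm\big(\mathcal LV_\pm+\theta(N)\big)\le10\delta\beta-\tfrac\delta2W_\pm. \tag{13}$$

The jumps of $V_\pm$ are bounded, so $|(\nabla V_\pm)^2-1|\le C|\nabla(V_\pm-N)|$. Also $\langle|\nabla F_\pm|\rangle=\mathcal I_\pm+\mathcal O_\pm$ and $X\le W_\pm$. Thus (5), (12) and Lemmas 1 and 2 give
$$\big|\langle(\nabla V_\pm)^2\rangle-2\big|\le C\big(\omega(N)+W_\pm\big). \tag{14}$$
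Further, $F_+\le C\ln(2+N)$, $F_-\le S+C\ln(2+N)$, $Z=o(N)$, and $S\le\delta N+\Lambda/\zeta$. Hence
$$|V_+-N|\le\delta N+C,\qquad 0\le N-V_-\le2\delta N+C(1+\Lambda). \tag{15}$$

Now define
$$\theta_\pm=\theta\mp20\delta\omega,\qquad U_\pm(v)=\int_1^v\theta_\pm,\qquad f_\pm(v)=\int_1^{\max(v,1)}e^{U_\pm}.$$

**Lemma 4.** There is a constant $n_0$ such that, for $|\varepsilon|$ small and $V_\pm\ge n_0$,
$$\pm\mathcal Lf_\pm(V_\pm)\le-\delta\,\omega(V_\pm)\,e^{U_\pm(V_\pm)} .$$

*Proof.* Write $V,W,f$ for $V_\pm,W_\pm,f_\pm$. By (15), $N\ge V/2$, so $\omega(N)\le2\omega(V)$. On $[H,\infty)$ we have $|\theta_\pm|\le2\omega$ and $|\theta_\pm'|\le C\omega^2$. Hence, for $|v-V|\le C$,
$$f''(v)=f'(V)\big(\theta_\pm(V)+O(\omega(V)^2)\big).$$
Taylor's formula and (14) give
$$\frac{\mathcal Lf(V)}{f'(V)}=\mathcal LV+\theta_\pm(V)+O\big(\omega(V)^2+\omega(V)W\big).$$
We can make $\omega(V)$ as small as we wish by taking $n_0$ large and $|\varepsilon|$ small.

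For $V_+$, and for $V_-$ when $G\le1$, (15) gives $|V/N-1|\le3\delta$. Then $|\theta(N)-\theta(V)|\le6\delta\omega(V)$ and $10\delta\beta\le11\delta\omega(V)$, so (13) proves the claim. For $V_-$ when $G>1$, we have $W_-\ge1/2$, and the term $\delta W_-/2$ in (13) dominates all the others. ∎

### F. Busy Period Estimates

Put $w(v)=\omega(v)e^{U_+(v)}\mathbf 1\{v\ge n_0\}$. On $\{V_+<n_0\}$ the backlog is bounded. By Fact 1, jumps from this set change $f_+(V_+)$ by a bounded expected total before $\tau$. So Lemma 4 gives, for every bounded stopping time $\sigma\le\tau$,
$$\mathbb E_\phi f_+(V_+(\Phi_\sigma))+\delta\,\mathbb E_\phi\int_0^\sigma w(V_+)\,dt\le f_+(V_+(\phi))+C .$$
In particular, for $n$ large,
$$\mathbb E_1\int_0^\tau w(V_+)\,dt\le C,\qquad \mathbb P_\phi(N\text{ reaches }n\text{ before }\tau)\le\frac{f_+(V_+(\phi))+C}{f_+((1-2\delta)n)}. \tag{16}$$

For the opposite direction, use (15) to choose a constant $n_1$ such that every state made of $n_1$ weak users has $V_-\ge n_0+1$. With probability at least $c$, a busy period begins with $n_1$ weak arrivals and no departure. From then on, $f_-(V_-)$ is a bounded submartingale until $V_-$ leaves $[n_0,v)$. This exit occurs almost surely, since the drift in Lemma 4 is bounded away from zero there. As $f_-(n_0+1)-f_-(n_0)\ge c$, optional stopping gives, for $v$ large,
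$$\mathbb P_1(V_-\text{ reaches }[v,\infty)\text{ before }\tau)\ge\frac{c}{f_-(v+C)}. \tag{17}$$

## Appendix B: Proof of Theorem 1

For $\varepsilon<0$, the bound $D\ge N/(N+s)$ dominates the backlog by a positive recurrent birth-death chain.

Now let $\varepsilon\le0$ with $|\varepsilon|$ small. For $v\ge H$ and $\delta$ small,
$$v\theta_+(v)\ge(1-20\delta)H\beta(H)-ms\ge1+a/2 .$$
So $e^{U_+(v)}/v$ is increasing there, and it is at most $w(v)$ for $v\ge n_0$. Appendix A-F and Fact 1 show that $\tau$ has finite mean from every state, and that $\mathbb E_1\tau\le C$.

In both cases the process regenerates at $\emptyset$, and each cycle contains an exponential idle period. It is therefore ergodic, with
$$\pi_\varepsilon(N\ge n)=\frac{\mathbb E_1\int_0^\tau\mathbf 1\{N_t\ge n\}\,dt}{1/\rho+\mathbb E_1\tau}.$$

By (8), $c_0\omega\le\theta\le\omega$ on $[H,\infty)$. For large $n$ this gives $n\omega(n)\le C_0U(n)$ and $U(n)\ge\ln n-C_0$. It also gives
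$$|U_\pm(v)-U(n)|\le C_0\delta U(n)\qquad\text{for }|v-n|\le2\delta n .$$

*Upper bound.* If $N\ge n$, then $V_+\ge(1-2\delta)n$. So (16) gives $\pi_\varepsilon(N\ge n)\le Cn\,e^{-(1-C_0\delta)U(n)}$.

*Lower bound.* By (17), $V_-$ reaches $(1+\delta)n$ with probability at least $cn^{-1}e^{-(1+C_0\delta)U(n)}$. On $\{V_-\ge n\}$ we have $N\ge n$, and (13) and (14) give
$$\mathcal Le^{-V_-/n}\le e^{-V_-/n}\Big(\frac{2\omega(n)-\delta W_-/2}{n}+\frac{C(1+W_-)}{n^2}\Big)\le\frac{C\omega(n)}{n}.$$
Before $V_-$ falls below $n$, the function $e^{-V_-/n}$ must rise by at least $e^{-1}-e^{-1-\delta}$. This takes mean time at least $cn/\omega(n)\ge cn^2/U(n)$. Hence
$$\pi_\varepsilon(N\ge n)\ge\frac{cn}{U(n)}\,e^{-(1+C_0\delta)U(n)} .$$
Since $U(n)\to\infty$ and $\delta$ is arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

### A. Shape of the Potential

Let $\varepsilon>0$ be small, and define $\bar n$ by $\beta(\bar n)=\varepsilon/4$. By (8), $\bar n\ge4/\varepsilon$. On $[\bar n,\infty)$, the functions $\theta$ and $\theta_\pm$ are at most $-\varepsilon/2$.

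The functions $v\theta(v)$ and $v\theta_-(v)$ are concave, and by (8) they are positive on $[H,1/\varepsilon]$. So each has exactly one zero in $[H,\infty)$, where it changes from positive to negative. The first zero is $n^*$. Call the second $n_-$. Both lie in $[1/\varepsilon,\bar n]$.

**Lemma 5.** For $\varepsilon$ small:

1. $\Delta\ge(1+a)\ln(1/\varepsilon)-C_0$ and $\int_0^{2\bar n}\omega\le C_0\Delta$. In particular, $\varepsilon\bar n\le C_0\Delta$ and $\ln\bar n\le\Delta/(1+a)+\ln(C_0\Delta)$.
2. $\max U_-\le(1+C_0\delta)\Delta$, and $U_+(v)\ge(1-C_0\delta)\Delta$ whenever $|v-n_-|\le5\delta n_-$.
3. For $y\in(0,1)$, we have $\theta\ge c_0y\omega$ on $[H,(1-y)n^*]$ and $\theta\le-c_0y\omega$ on $[(1+y)n^*,\infty)$.

*Proof.* The first bound follows from $\Delta\ge U(1/\varepsilon)$ and (8). By (A1), there is $k=k(a,H)\ge1$ such that $v_0=\bar n/k$ satisfies $\beta(v_0)\ge2(1+H)\varepsilon$. By (8), $\theta\ge\max(\varepsilon,c_0\omega)$ on $[H,v_0]$. Since $\omega$ is decreasing,
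$$\int_0^{2\bar n}\omega\le2k\int_0^{v_0}\omega\le C_0\Delta .$$
This proves part 1.

It follows that $|U_\pm-U|\le C_0\delta\Delta$ on $[1,2\bar n]$. Also $U_-(n_-)\ge U_-(n^*)\ge\Delta$. For $|v-n_-|\le5\delta n_-$,
$$|U(v)-U(n_-)|\le5\delta n_-\,\omega(n_-/2)\le10\delta\int_0^{\bar n}\omega .$$
These bounds give part 2.

Finally, $v_0\theta(v_0)\ge\varepsilon n^*/k$. By concavity, $v\theta(v)\ge\varepsilon(n^*-v)/k$ on $[v_0,n^*]$, and the reverse inequality holds on $[n^*,\infty)$. Since $\omega\le(1+k)\varepsilon$ on $[v_0,\infty)$, part 3 follows. ∎

### B. The Escape Probability

By Lemma 5, $f_+((1-2\delta)n_-)\ge c\,\varepsilon^{-1}e^{(1-C_0\delta)\Delta}$. So (16) and Fact 1 give
$$p\le\mathbb P_1(N\text{ reaches }n_-\text{ before }\tau)\le C\varepsilon\,e^{-(1-C_0\delta)\Delta}. \tag{18}$$
Letting $v\to\infty$ in (17) gives $p\ge c/f_-(\infty)$. Moreover,
$$f_-(\infty)\le(\bar n+2/\varepsilon)\,e^{\max U_-}\le C_0\Delta\,\varepsilon^{-1}e^{(1+C_0\delta)\Delta}.$$
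Since $\Delta\to\infty$ and $\delta$ is arbitrary,
$$p=\varepsilon\exp\big(-(1+o(1))\Delta\big). \tag{19}$$

### C. Finite Busy Periods Are Short

Fix one sufficiently small $\delta$. By the Markov property,
$$\mathbb E_1\Big[\mathbf 1\{\tau<\infty\}\int_0^\tau\mathbf 1\{N_t>n\}\,dt\Big]=\mathbb E_1\int_0^\tau\psi(\Phi_t)\mathbf 1\{N_t>n\}\,dt. \tag{20}$$
We show that for large $n$ this is at most $Cn^{-a/4}+o(1)$ as $\varepsilon\to0$. Split the states into three sets.

*States with $V_-\ge n_-$.* Let $\Psi=f_-(\infty)-f_-(\max(V_-,n_-))$. Its maximum $\Psi_{\max}$ is attained on all of $\{V_-\le n_-\}$, which contains $\emptyset$. By Lemma 4, in every state,
$$\mathcal L\Psi\le-\delta\varepsilon\,e^{U_-(V_-)}\mathbf 1\{V_-\ge n_-\}.$$
Optional stopping gives
$$\psi\le\Psi/\Psi_{\max}. \tag{21}$$
The function $U_-$ decreases beyond $n_-$, with slope at most $-\varepsilon/2$ beyond $\bar n$. Hence $\Psi\le2\bar n\,e^{U_-(V_-)}$ on this set. By Dynkin's formula, the expected integral of $\psi$ over the set is at most $2\bar n/(\delta\varepsilon)$, from any starting state. Entering the set requires $N\ge n_-$. By (18), its contribution to (20) is at most $C\bar n\,e^{-(1-C_0\delta)\Delta}$. This tends to zero by Lemma 5.

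*States with $V_-<(1-3\delta)N$.* By (15), $G\ge\Lambda\ge cN$ there, for $N$ large. On $[H,\infty)$ we have $\theta_+\ge-2\varepsilon$, so $w(v)\ge cv^{-1}e^{-2\varepsilon v}$ for $v\ge n_0$. For small $\varepsilon$, Lemma 3, (16) and Fact 1 give
$$\mathbb E_1\int_0^\tau G\,dt\le C+C\,\mathbb E_1\int_0^\tau e^{-cN}dt\le C .$$
So this set contributes at most $C/n$.

*The remaining states.* Here (15) gives $V_+\le(1+5\delta)n_-$. Consider $U_+(v)-(1+a/4)\ln v$ on $[H,(1+5\delta)n_-]$. Its derivative multiplied by $v$ is concave, and is positive at $H$ by (A2). Its minimum is therefore at an endpoint. At the right endpoint it is nonnegative, by parts 1 and 2 of Lemma 5. Hence $w(v)\ge cv^{a/4}$ on $[n_0,(1+5\delta)n_-]$. By (16), this set contributes at most $Cn^{-a/4}$.

The bound on (20) is proved. Together with Fact 1, it shows that $\tau\mathbf 1\{\tau<\infty\}$ is uniformly integrable under $\mathbb P_1$, along any sequence of admissible networks with $\varepsilon\to0$.

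### D. Parts (a), (b) and (c)

The lifetime consists of one idle period followed by $\mathcal N$ cycles. Each cycle is a busy period conditioned to be finite, followed by an idle period. The cycles are i.i.d. They are independent of $\mathcal N$, which is geometric with mean $(1-p)/p$.

The cycle lengths are uniformly integrable, so their mean $\bar\tau$ lies in $[1/2,C]$. Therefore $\mathbb ET\sim\bar\tau/p$, and (19) gives (a).

The weak law of large numbers for uniformly integrable arrays gives $T/(\mathcal N\bar\tau)\to1$ in probability. Since $p\mathcal N$ converges in law to a unit exponential variable, (b) follows.

For a fixed network, the busy period at $\varepsilon=0$ is almost surely finite by Theorem 1. Adding an independent arrival stream of rate $\varepsilon$ shows that the law of a cycle converges in total variation to its law at $\varepsilon=0$. By uniform integrability, the mean cycle length and the mean time in $\mathcal A$ per cycle both converge. The ratio of their limits is $\pi_0(\mathcal A)$, and the same weak law gives (c).

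### E. Part (d)

Take $\delta$ small in terms of $y$. By part 3 of Lemma 5,
$$\theta_+\ge c\varepsilon\ \text{ on }[H,(1-y/4)n^*],\qquad \theta_-\le-c\varepsilon\ \text{ on }[(1+y/4)n^*,\infty).$$
In particular, $n_-\le(1+y/4)n^*$.

If $N\le(1-y)n^*$, then $V_+\le(1-y/2)n^*$. Let $n\to\infty$ in (16), and shift the integration variable in $f_+$ by $yn^*/4$. This gives
$$1-\psi\le\frac{f_+((1-y/2)n^*)+C}{f_+((1-y/4)n^*)}\le Ce^{-c\varepsilon n^*}\to0 .$$

For a burst of $N\ge(1+y)n^*$ independent gains, $S\le\delta N$ with probability tending to one. In that case $V_-\ge(1+y/2)n^*$ by (15). Using (21) and the same shift,
$$\psi\le\frac{\int_{(1+y/2)n^*}^\infty e^{U_-}}{\int_{(1+y/4)n^*}^\infty e^{U_-}}\le e^{-c\varepsilon n^*}\to0 . \qquad ∎$$

## Appendix D: Proof of Corollary 1

Let $\bar\nu(x)=\mathbb P(g>x)$, so that $\beta(mu)=\int_0^\infty h'(z)\bar\nu(uz)\,dz$. For $x\ge1$,
$$\bar\nu(x)=x^{-\alpha}\ \text{ in (a)},\qquad \bar\nu(x)=x^{-\alpha}\,\frac{(1+R-x^{\alpha/2})_+^2}{R^2}\ \text{ in (b)}.$$
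In both cases $x^\alpha\bar\nu(x)$ is at most one and is nonincreasing on $[1,\infty)$. Splitting the integral at $z=1/u$ gives, for $t,u\ge1$,
$$\beta(mtu)\le t^{-\alpha}\Big(\beta(mu)+\frac1{(1-\alpha)u}\Big).$$
Since $\beta(mu)\ge h(1/u)\ge1/(4u)$, (A1) holds uniformly. For a power law with $\alpha\ge1$, the same argument works with exponent $1/2$.

In (a), $\kappa=\infty$, so (A2) holds. In (b), $R\to\infty$ and the law of $g$ converges to that of (a). Hence (A2) holds uniformly for large $R$, and $m\to\alpha/(1+\alpha)$.

In both cases, dominated convergence gives
$$\varepsilon^{-1}\beta(m\varepsilon^{-1/\alpha}u)\to K_\alpha u^{-\alpha},$$
and the left side never exceeds the limit. In (b) this uses $R\sqrt\varepsilon\to\infty$. On this scale the noise contributes $o(\varepsilon)$ to $\theta$ and $O(\ln(1/\varepsilon))$ to $U$. Hence
$$n^*\sim m(K_\alpha/\varepsilon)^{1/\alpha},\qquad \Delta\sim\frac{\alpha}{1-\alpha}\,\varepsilon n^*,$$
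and Theorem 2 gives (4). At $\varepsilon=0$ in (a), $U(n)\sim K_\alpha m^\alpha n^{1-\alpha}/(1-\alpha)$, and Theorem 1 gives the tail.

In (c), $v\beta(v)$ lies between two positive constants for $v\ge m$, which gives (A1). Since $v\beta(v)-ms$ increases to $\kappa$, we have $\Delta\sim\kappa\ln(1/\varepsilon)$. ∎

## Appendix E: Proof of Theorem 3

### A. Lower Bound

Fix $\delta\in(0,\gamma/2)$, and choose $K$ with $\rho e^{-K\delta}\le d/8$. Put
$$n=P^{\gamma-2\delta},\qquad t=K/\ln P,\qquad \ell=\lfloor\log_2P\rfloor+1 .$$
Note that $(1+\ell)^t\to1$. Let $n_k$ count the users with gain in $[2^k,2^{k+1})$, and define
$$Q=\sum_{k<\ell}\sum_{j=1}^{n_k}(2^kj)^t .$$
For large $P$ and $N\le n+1$, every summand lies in $[1,e^{2K}]$.

Call user $i$ *dominant* if $z_i>\ell$. There is at most one such user. Set $\tilde Q(\phi)=Q(\phi\setminus\{g_i\})+d/(8\rho)$ if user $i$ is dominant, and $\tilde Q=Q$ if no user is. Then $Q-e^{2K}\le\tilde Q\le Q$ and $\tilde Q\ge N-1$. A dominant user stays dominant when another user leaves, so every departure lowers $\tilde Q$.

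We bound the drift of $\tilde Q$ on $\{8s/d\le N\le n\}$, using reduced departure rates.

*No dominant user.* Reduce the departure rates to $q_i$. The classes with $2^kn_k<J/\ell^2$ have total share at most $2/\ell$. So departures contribute at most $-(1-s/J-2/\ell)(J/\ell^2)^t$. Arrivals are of three kinds.

- If $g\le JP^{\delta-\gamma}$, the increment is at most $(g(N+1))^t\le2^te^{-K\delta}J^t$.
- If $JP^{\delta-\gamma}<g\le\ell J$, the increment is at most $(J+g)^t\le(1+\ell)^tJ^t$. For large $P$, the hypothesis bounds the rate of these arrivals by $1-d$.
- If $g>\ell J$, the newcomer is dominant and the increment is $d/(8\rho)$.

Since $J^t\ge1$ and $s/J\le d/8$, the drift is at most
$$J^t\big(d/8+(1-d)+d/8-1+d/8+o(1)\big)\le-d/2 .$$

*A dominant user.* Arrivals contribute at most $2\rho e^{2K}$. The departure of the dominant user lowers $\tilde Q$ by at least $d/(8\rho)$, and its rate is at least $\ln(1+\ell)\to\infty$. Reduce this rate to the constant $8\rho(2\rho e^{2K}+1)/d$, and the other departure rates to zero. The drift is at most $-1$.

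In both cases the jumps and the total reduced rate are bounded uniformly in $P$. So for a small constant $\zeta>0$, the function $e^{\zeta\tilde Q}$ has nonpositive drift under the reduced rates. Restoring the true rates only lowers this drift. Using Fact 1 for the states with $N<8s/d$, we obtain
$$p\le\mathbb P_1(N\text{ exceeds }n\text{ before }\tau)\le Ce^{-\zeta n}.$$
The lifetime is at least the total idle time, which is exponential with mean $1/(\rho p)$. Since $\delta$ is arbitrary, (a) follows, both in mean and in probability.

### B. Upper Bound

Let $N'$ count the users with gain in $[x,xP^\gamma]$. They arrive at rate at least $1+d$. Put $n=\lceil3P^\gamma/d\rceil$ and $D_0=\max(1,nP/s)$.

When $N'=k\le n$, their total departure rate is at most $D_0$. When $k>n$, each has share at most $P^\gamma/k\le d/3$. Their total departure rate is then at most $1/(1-d/3)\le1+d/2$.

Let $\vartheta=(1+d/2)/(1+3d/4)<1$. Define
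$$e_k=(2D_0)^{k-n}\ \ (0\le k\le n),\qquad e_k=\vartheta^{k-n}\ \ (k>n),\qquad F(k)=\sum_{j\ge k}e_j .$$
The rate bounds give
$$\mathcal LF(N')\le-\frac d4\,e_{N'}\le-c\,(2D_0)^{-n}F(N').$$
Thus $F(N'_t)$ is a nonnegative supermartingale, and it equals $F(0)$ whenever the cell is empty. By the maximal inequality,
$$\mathbb P(T>t)\le\frac{\mathbb EF(N'_t)}{F(0)}\le\exp\big(-c\,(2D_0)^{-n}t\big).$$
Since $(2D_0)^n=\exp(O(P^\gamma\ln P))$, (b) follows. ∎
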